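# On the Efficiency of Valid Covariance Estimates from Polarities in Large Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract—**The polarity coincidence correlator (PCC) may fail to be positive semi-definite (PSD) for more than three real signals. The maximum likelihood (ML) estimate from the same polarities is always PSD, but its accuracy in large arrays is hard to assess because the likelihood consists of orthant probabilities. We prove that, if the signal-to-noise ratio (SNR) of every sensor is bounded by a level below 0 dB, the Fisher information matrix of the polarities is at least a constant multiple of that of the unquantized data. The constant does not depend on the number of sensors, the number of sources, or the condition number. Counterexamples show that 0 dB is the exact threshold, and that PCC can lose a factor of order $p^2$ with $p$ sensors at any SNR.

## I. Introduction and Preliminaries

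PCC applies the arcsine law to the signs of each pair of signals. Following a remark of Devlin et al. [1], Haddadi, Nayebi and Aref [2] proved that the resulting matrix is PSD for $p\le3$ real or $p\le2$ complex signals, and gave counterexamples in all higher dimensions. They concluded that PCC carries no guarantee for beamforming or whitening in large arrays. Negative eigenvalues have since been reported in simulations of one-bit beamformers [3]. The question behind these observations is whether a large array loses essential information in its hard limiters, or only in the element-wise processing that follows.

For weak correlation between two signals, hard limiting costs a constant factor [4]. Exact information calculations exist for very small dimensions [5], [6]. For larger arrays, Stein, Barbé and Nossek [7] and Stein [8] bound the information from below using pairwise sign products, and evaluate the bound for particular arrays. Dirksen, Maly and Rauhut [9] bound the absolute operator norm error of PCC. These results give no comparison with unquantized data that is uniform over array sizes, covariance matrices and parameters.

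In this paper, we prove such a comparison and find the exact range of SNR in which it holds.

Let $X\sim\mathcal N(0,\Sigma)$ have correlation matrix $R$, and let $s=\operatorname{sgn}(X)$. We observe $N$ independent copies of $s$. Denote by $\mathcal R_p(\lambda)$ the set of $p\times p$ correlation matrices with $R\succeq\lambda I$, where $0<\lambda<1$. These describe arbitrary Gaussian signals in independent sensor noise, with per-sensor SNR at most $(1-\lambda)/\lambda$. Their largest eigenvalue can be of order $p$.

Let $J(R)$ be the Fisher information matrix of $s$ for the off-diagonal elements of $R$. Let $J_0(R)$ be that of $X$ with unknown sensor gains, so that $J_0^{-1}$ is the asymptotic covariance of the unquantized sample correlation matrix. Then $J\preceq J_0$. The worst-case efficiency of the polarities is
$$\mathrm{eff}_p(\lambda)=\max\{c:\ J(R)\succeq cJ_0(R)\ \text{ for all } R\in\mathcal R_p(\lambda)\}.$$

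We write $\|\cdot\|$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_r$ for the $L^r$ norm, and $\circ$ for the element-wise product. A perturbation $\Delta=D\Sigma+\Sigma D$ with $D$ diagonal only changes the gains. For symmetric $\Delta$ and $A\succ0$, define
$$\|\Delta\|_A=\|A^{-1/2}\Delta A^{-1/2}\|,\qquad [\Delta]_A=\min_D\|\Delta+D\Sigma+\Sigma D\|_A .$$
Both decrease as $A$ increases. By duality,
$$[\Delta]_A=\max\{\operatorname{tr}B\Delta:\ B=B^T,\ \operatorname{diag}(B\Sigma)=0,\ \operatorname{tr}(BABA)\le1\}.\tag{1}$$
Let $\ell$ be the score of $s$ along $\Sigma+\theta\Delta$ at $\theta=0$, and put $\iota=\|\ell\|_2$. It is unchanged by adding a gain direction to $\Delta$. The quadratic forms of $J$ and $J_0$ are $\iota^2$ and $\frac12[\Delta]_\Sigma^2$.

We use the following standard facts.

- *Brascamp–Lieb inequality* [10]. Under a density proportional to $e^{-V}$ with $\nabla^2V\succ0$, $\operatorname{Var}g\le E[\nabla g^T(\nabla^2V)^{-1}\nabla g]$. The Gaussian case is the Poincaré inequality.
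- *Hypercontractivity* [11]. A polynomial of degree $n$ in Gaussian variables satisfies $\|g\|_r\le C_{n,r}\|g\|_2$.
- *Borell's lemma* [12]. A linear function of a log-concave vector satisfies $\|g\|_r\le C_r\|g\|_2$.

Finally, let $\varphi,\Phi$ be the standard normal density and distribution function, $\mu=2\Phi-1$, and $h=-(\log\Phi)''$. The usual Mills ratio bounds give
$$0<h<1,\qquad h(x)\ge c\ \ (x\le0),\qquad h(x)\asymp(1+x)\varphi(x)\ \ (x\ge0).\tag{2}$$
In particular, $1/h(x)\le Ce^{x^2/2}$.

## II. Main Result

**Theorem 1.** *For every $\lambda>1/2$, $\ \inf_p\mathrm{eff}_p(\lambda)>0$.*

Section III shows that this fails for every $\lambda\le1/2$. In the present section, $c$ and $C$ denote positive constants that depend only on $\lambda$ and on any subscripts.

### A. Reduction to Two Propositions

Fix $\sigma^2\in(1/2,\lambda)$ and take $\Sigma=R/\sigma^2=K+I$. Then
$$K_{jj}=\gamma:=\sigma^{-2}-1<1,\qquad K\succeq cI .$$
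Write $X=W+Z$ with independent $W\sim\mathcal N(0,K)$ and $Z\sim\mathcal N(0,I)$. The score of $W$ is
$$f=\tfrac12\big(W^TK^{-1}\Delta K^{-1}W-\operatorname{tr}K^{-1}\Delta\big).$$
It satisfies $\ell=E[f\mid s]$ and $\|f\|_2^2=\frac12\|\Delta\|_K^2$. Define
$$\Gamma=\sum_{n\ge0}K^{\circ n}\succeq K,\qquad \Gamma_{ij}=\frac1{1-K_{ij}} .$$
This matrix accounts for the intermodulation products of the hard limiter.

The next two statements concern arbitrary sequences of triples $(p,K,\Delta)$ with $\|\Delta\|_K\le1$. The sequence index is suppressed.

**Proposition 1.** *If $\iota\to0$, then $[\Delta]_\Gamma\to0$.*

**Proposition 2.** *If $\iota\to0$ and $\|\Delta\|_\Gamma\to0$, then $\|\Delta\|_K\to0$.*

They imply the theorem as follows. If it failed, there would be a sequence with $\|\Delta\|_K=[\Delta]_K=1$ and $\iota\to0$, because $[\Delta]_\Sigma\le[\Delta]_K$. By Proposition 1, adding gain directions gives $\Delta'$ with $\|\Delta'\|_\Gamma\to0$. Since $\|\Delta'\|_K\ge1$, the sequence $\Delta'/\|\Delta'\|_K$ contradicts Proposition 2.

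From now on $\|\Delta\|_K\le1$. Given $s$, the negative log-density of $W$ has Hessian $K^{-1}+\operatorname{diag}(h(s_jW_j))$. For a function $\psi(s,W)$, with gradient taken in $W$, the Brascamp–Lieb inequality gives
$$|E[(f-\ell)\psi]|^2\le\sum_jE\frac{(\partial_j\psi)^2}{h(s_jW_j)}\le C\|\nabla\psi\|_*^2,\qquad \|y\|_*^2:=\sum_jE\big[y_j^2e^{W_j^2/2}\big].\tag{3}$$
Fix $q>1$ with $q(1+\gamma)/2<1$, and let $q'$ be its conjugate exponent. Then $e^{W_j^2/2}\in L^q$, which is possible because the SNR is below 0 dB. By Hölder's inequality and hypercontractivity,
$$\|y\|_*^2\le C_nE|y|^2\quad\text{if the } y_j \text{ are polynomials in } W \text{ of degree at most } n.\tag{4}$$

### B. Cancelling the Coherent Fluctuations

A statistic can have a bounded gradient and still have a very large variance, due to strong sources. The next lemma shows that this variance can be cancelled using the polarities. The construction is an orthogonalization in the sense of Neyman [13]. The scale is chosen by a pigeonhole argument like that of correlation rounding [14].

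**Lemma 1.** *Let $g$ belong to the $n$th Wiener chaos of $W$, with $n\ge3$ and $E|\nabla g|^2\le1$. For every $\eta>0$, $\ |E[\ell g]|\le C_{n,\eta}\,\iota+\eta$.*

*Proof.* Let $H_T$ be the spectral projector of $K$ for the eigenvalues above $T$. Take a large integer $l$, and put
$$T_*=2^{3l},\qquad g^*=E[g\mid H_{T_*}W],\qquad b=\nabla g^*,\qquad \beta_j=Eb_j^2 .$$
Each $b_j$ lies in chaos $n-1$ of $H_{T_*}W$, and $E[\nabla b_j^TK\nabla b_j]=(n-1)\beta_j$. Together with the conditional Poincaré inequality, this gives
$$\|g-g^*\|_2^2\le T_*,\qquad \sum_j\beta_j\le1,\qquad E|\nabla b_j|^2\le n\beta_j/T_* .$$

For $T\in\{2^l,2^{l+1},\dots,2^{2l-1}\}$, write $H=H_T$, $Q=K(I-H)$ and $\alpha_j=TH_{jj}+(Q^2)_{jj}/T$. Summing geometric series for each eigenvalue of $K$ gives $\sum_T\alpha_j\le4K_{jj}\le4$. We can therefore fix $T$ with $\sum_j\alpha_j\beta_j\le4/l$. Also $H_{jj}\le1/T$, and
$$\sum_i|H_{ij}Q_{ij}|\le\sqrt{H_{jj}(Q^2)_{jj}}\le\alpha_j .$$
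Hence
$$z^T(H\circ Q)z\le\sum_j\alpha_jz_j^2\quad\text{for all } z.\tag{5}$$

Split $W$ into the independent parts $w=HW$ and $v=W-w\sim\mathcal N(0,Q)$. Note that $b$ is a function of $w$. Given $\epsilon>0$, Appendix A provides functions $a_j(w_j)$ and polynomials $\omega_j(w_j,v_j)$ with
$$E[\omega_j\mid w]=E[\partial_v\omega_j\mid w]=0,\qquad E[\partial_v^2\omega_j\mid w]=-\frac{w_j}{1+Q_{jj}},\tag{6}$$
$$\|1-a_j\mu'(W_j)+\partial_v\omega_j\|_{4q'}\le\epsilon .\tag{7}$$
The quantities $|a_j|$, $|a_j'|$, and the degree and coefficients of $\omega_j$ are at most $C_\epsilon$. Set
$$\psi=\sum_jb_j\big[a_j\,(s_j-\mu(W_j))+\omega_j\big].$$

Given $W$, the variables $s_j-\mu(W_j)$ are independent and centered. Using this and the Poincaré inequality in $v$, we get $\|\psi\|_2^2\le C_{n,\epsilon}T$.

Next, $f$ is quadratic in $v$ with a constant Hessian. By (6) and Gaussian integration by parts, $E[f\omega_j\mid w]$ is a constant multiple of $w_j$. Since $b_j$ lies in a chaos of order at least two, $E[b_jw_j]=0$. Thus $E[f\psi]=0$. Also $E[fg^*]=0$, because $n\ge3$.

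Put $\omega_j^-=(\partial_w-\partial_v)\omega_j$, which has conditional mean zero given $w$. Differentiation gives $\nabla(g^*+\psi)=y^{(1)}+y^{(2)}+y^{(3)}$, where $e_j$ is the $j$th coordinate vector and
$$y^{(1)}_j=b_j\big(1-a_j\mu'(W_j)+\partial_v\omega_j\big),$$
$$y^{(2)}=\sum_j(s_j-\mu(W_j))\big(a_j\nabla b_j+a_j'b_jHe_j\big),$$
$$y^{(3)}=\sum_j\omega_j\nabla b_j+H(b\circ\omega^-).$$
By (7), Hölder's inequality and hypercontractivity, $\|y^{(1)}\|_*\le C_n\epsilon$. By conditional independence and (4),
$$\|y^{(2)}\|_*^2\le C_{n,\epsilon}(1/T_*+1/T).$$
For $y^{(3)}$, apply the Poincaré inequality in $v$ to each coordinate. With $z_j=b_j\partial_v\omega_j^-$, it gives
$$E\Big|\sum_j\omega_j\nabla b_j\Big|^2\le T\sum_jE\big[|\nabla b_j|^2(\partial_v\omega_j)^2\big]\le C_{n,\epsilon}T/T_*,$$
$$E|H(b\circ\omega^-)|^2\le E[z^T(H\circ Q)z]\le C_{n,\epsilon}/l .$$
The last step uses (5). Since $y^{(3)}$ is polynomial, (4) applies, and altogether
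$$\|\nabla(g^*+\psi)\|_*\le C_n\epsilon+C_{n,\epsilon}\,l^{-1/2}.$$
Finally,
$$E[\ell g]=E[\ell(g-g^*-\psi)]-E[(f-\ell)(g^*+\psi)].$$
The first term is at most $C_{n,\epsilon}\sqrt{T_*}\,\iota$ in absolute value. Bound the second by (3), choosing first $\epsilon$ and then $l$. ∎

### C. Proof of Proposition 1

Let $B$ attain the maximum in (1) for $A=\Gamma$. Since $\Gamma\succeq cI$, both $\operatorname{tr}(B\Gamma B)$ and $\|B\|$ are bounded. Consider the linearized PCC statistic
$$\psi=\sum_{i\ne j}B_{ij}k_{ij}s_is_j,\qquad k_{ij}=\frac\pi2\sqrt{(1+\gamma)^2-K_{ij}^2}.$$
The arcsine law gives $E[f\psi]=E[\ell\psi]=\operatorname{tr}B\Delta$ for every $\Delta$ with zero diagonal. All three expressions vanish on gain directions, so the identity holds for every symmetric $\Delta$.

Let $g=E[\psi\mid W]$, with chaos components $g_n$. The identity shows that $g_2=W^TBW-\operatorname{tr}BK$, so $\|g_2\|_2^2\le2$. Moreover,
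$$\partial_jg=\mu'(W_j)S_j,\qquad S_j=2\sum_{i\ne j}B_{ij}k_{ij}\mu(W_i).$$

We first show that
$$\sum_j\big(ES_j^2+E[\nabla S_j^TK\nabla S_j]\big)\le C.\tag{8}$$
We have $E[\mu(W_i)\mu(W_k)]=\frac2\pi\arcsin\frac{K_{ik}}{1+\gamma}$. This quantity and $K_{ik}E[\mu'(W_i)\mu'(W_k)]$ are power series in $K_{ik}$ with bounded nonnegative coefficients. For $S=\sum u_i\mu(W_i)$, it follows that
$$ES^2+E[\nabla S^TK\nabla S]\le Cu^T\Gamma u .$$
Replacing $u_i$ by $K_{ij}u_i$ does not increase $u^T\Gamma u$, because
$$(Ke_je_j^TK)\circ\Gamma\preceq K\circ\Gamma\preceq\Gamma .$$
The series of $k_{ij}$ in powers of $K_{ij}$ has absolutely summable coefficients. Hence the $j$th term of (8) is at most $C[(B\Gamma B)_{jj}+B_{jj}^2]$, which proves (8).

Expanding $\psi$ in the variables $s_j-\mu(W_j)$ gives $\|\psi-g\|_2^2\le\sum_jES_j^2+C\|B\|^2\le C$. Therefore
$$[\Delta]_\Gamma=E[\ell g]+O(\iota).$$

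Let $P_\rho$ be the Mehler operator, which multiplies chaos $n$ by $\rho^n$, and define
$$F(\rho)=E[\ell P_\rho g]=\sum_n\rho^nE[\ell g_n].$$
We must show $F(1)\to0$. Every coefficient of this series tends to zero. This is immediate for $n\le2$, and follows from Lemma 1 and (8) for $n\ge3$. To sum the series, we use
$$F(\rho)=\rho^2E[fg_2]-E[(f-\ell)P_\rho g],\qquad\nabla P_\rho g=\rho P_\rho\nabla g .\tag{9}$$

Consider the operator $S\mapsto e^{W_j^2/4}P_\rho(\mu'(W_j)S)$ on $L^2$. It is the tensor product of a contraction with an operator in the single variable $W_j/\sqrt\gamma$. By Mehler's formula, the squared Hilbert–Schmidt norm of the latter is a constant multiple of
$$\frac1{|1-\rho^2|}\iint\Big|\exp\Big(-\tfrac12\big[(A_\rho-\gamma)x^2+(A_\rho+2\gamma)y^2-2B_\rho xy\big]\Big)\Big|\,dx\,dy,$$
where $A_\rho=(1+\rho^2)/(1-\rho^2)$ and $B_\rho=2\rho/(1-\rho^2)$. For $0\le\rho<1$, the quadratic form has positive diagonal and determinant
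$$1+\gamma A_\rho-2\gamma^2\ge(1-\gamma)(1+2\gamma)>0 .$$
The integral is thus locally bounded on a connected complex neighborhood of $[0,1)$ that depends only on $\gamma$. By (3), (8) and (9), the functions $F$ are locally uniformly bounded there. Any subsequential limit has zero Taylor series at the origin. By Montel's theorem, $F(\rho)\to0$ for each $\rho\in[0,1)$.

It remains to let $\rho\uparrow1$. Let $W^\rho$ be a $\rho$-correlated copy of $W$. Then
$$\partial_jg-P_\rho\partial_jg=\mu'(W_j)(S_j-P_\rho S_j)+E\big[(\mu'(W_j)-\mu'(W_j^\rho))S_j(W^\rho)\mid W\big].$$
Since $\mu'(x)^2e^{x^2/2}$ is bounded, $\|\nabla g\|_*\le C$. For the same reason, the first terms on the right have squared $*$-norm at most $C(1-\rho)$, by (8). By the Cauchy–Schwarz inequality, the second terms have squared $*$-norm at most
$$C\sup_x\ e^{x^2/2}E\big[(\mu'(x)-\mu'(W_j^\rho))^2\mid W_j=x\big].$$
The conditional expectation tends to zero locally uniformly, and is at most $Ce^{-3x^2/4}$ for $\rho$ near 1. So the supremum tends to zero. By (3) and (9), $F(\rho)\to F(1)$ uniformly along the sequence. Hence $F(1)\to0$. ∎

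### D. A Weak Dither Adds Little Information

We now compare the polarities with an auxiliary experiment that has a known dither. For small $t>0$, let $U\sim\mathcal N(0,M)$ be independent of $W$, where
$$M=\delta\Gamma,\qquad \delta=\frac{(1-\gamma)t^2}{16(1+t)^2}.$$
Put $W'=W+U$. Given $(W,U)$, let the signs $\tilde s_j$ be independent with $P(\tilde s_j=1\mid W,U)=\Phi((1+t)W_j')$. The dither is weak at every sensor, but it dominates $W$ in directions where $\Gamma$ is much larger than $K$.

**Lemma 2.** *Every square-integrable $\psi(\tilde s,U)$ satisfies $|E[f\psi]|\le(\iota+Ct^{1/4})\|\psi\|_2$.*

*Proof.* We may assume that $\psi$ is bounded. Realize $\tilde s_j=\operatorname{sgn}((1+t)W_j'+Z_j')$. Here, independently for each $j$, $Z_j'$ is a fresh standard normal variable with probability $\sqrt t$, and equals $Z_j$ otherwise. Let
$$\eta_j=\partial_{W_j}\log P(\tilde s_j\mid s_j,W_j,U_j),\qquad\kappa_j=E[\eta_j^2\mid s,W].$$
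Appendix B shows that $\kappa_j\le C\sqrt t\,h(s_jW_j)$.

Let $\bar\psi=E[\psi\mid s,W]$, so that $\partial_j\bar\psi=E[\psi\eta_j\mid s,W]$. The $\eta_j$ are independent and centered given $(s,W,U)$, and hence orthogonal given $(s,W)$. Bessel's inequality yields
$$\sum_j(\partial_j\bar\psi)^2/\kappa_j\le E[\psi^2\mid s,W].$$
The first inequality in (3), applied to $\bar\psi$, gives $|E[(f-\ell)\psi]|\le Ct^{1/4}\|\psi\|_2$. ∎

### E. Proof of Proposition 2

Constants below do not depend on $t$, and $o(1)$ refers to the sequence with $t$ fixed. Put $K'=K+M\preceq2\Gamma$.

Let $\psi(\tilde s,U)$ be polynomial in $U$, and let $\nabla$ now act on its second argument. We have $2E[f\psi]=E\operatorname{tr}(\Delta\nabla_W^2E[\psi\mid W,U])$. On functions of $(W+U,U)$, the derivative in $W$ equals the total derivative in $U$ minus the derivative in the second argument. Integrating the total derivatives by parts gives
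$$E[f\psi]=\tfrac12E\operatorname{tr}(\Delta\nabla^2\psi)-E[U^TM^{-1}\Delta\nabla\psi]+\tfrac12E\big[(U^TM^{-1}\Delta M^{-1}U-\operatorname{tr}M^{-1}\Delta)\psi\big].$$
The last term is at most $\|\Delta\|_M\|\psi\|_2=o(1)\|\psi\|_2$ in absolute value. By Lemma 2,
$$\Big|\tfrac12E\operatorname{tr}(\Delta\nabla^2\psi)-E[U^TM^{-1}\Delta\nabla\psi]\Big|\le(Ct^{1/4}+o(1))\|\psi\|_2 .\tag{10}$$

Let $d_j=1/h((1+t)\tilde s_jW_j')$. For small $t$, the variance of $(1+t)W_j'$ is at most $(1+\gamma)/2$, so $Ed_j^q\le C$. Given $\tilde s$, the pair $(W,U)$ is log-concave. Its Hessian form at $(a,b)$ is at least
$$a^TK^{-1}a+b^TM^{-1}b+\sum_j(a_j+b_j)^2/d_j .$$
Writing $b=(a+b)-a$ in the Brascamp–Lieb inequality gives
$$\operatorname{Var}(\psi\mid\tilde s)\le E[\nabla\psi^T(K+\operatorname{diag}d)\nabla\psi\mid\tilde s].\tag{11}$$
Define
$$\Lambda=\operatorname{diag}\big(E[d_j^q\mid\tilde s]^{1/q}\big),\qquad y=U-E[U\mid\tilde s],\qquad V=\operatorname{Cov}(U\mid\tilde s).$$
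Then $E\Lambda_{jj}^q\le C$, $\ V\preceq K+\Lambda$ and $V\preceq M$.

Also let $\zeta=M^{-1}E[U\mid\tilde s]=E[K'^{-1}W'\mid\tilde s]$. Jensen's inequality gives $\|a^T\zeta\|_r^2\le C_r\,a^TK'^{-1}a$. The Brascamp–Lieb inequality for $W'$ gives
$$E\operatorname{Var}(a^TW'\mid\tilde s)\le a_1^TK'a_1+C|a_2|^2\quad\text{whenever } a=a_1+a_2 .$$
Minimizing over the splitting, $E\operatorname{Cov}(W'\mid\tilde s)\preceq(K'^{-1}+C^{-1}I)^{-1}$. By the law of total variance,
$$E\zeta\zeta^T\succeq(K'+CI)^{-1}\succeq cK'^{-1}.$$

*Step 1.* Take $\psi=y^TK^{-1}\Delta\zeta$, and let $\alpha=\|K^{-1/2}\Delta K'^{-1/2}\|$. The left side of (10) equals $E[\zeta^T\Delta K^{-1}\Delta\zeta]\ge c\alpha^2$. By (11), Hölder's inequality and the moment bound for $\zeta$, we have $\|\psi\|_2^2\le C\alpha^2$. Thus $\alpha\le Ct^{1/4}+o(1)$. Since $K'\preceq2\Gamma$ and $t$ is arbitrary,
$$\|K^{-1/2}\Delta\Gamma^{-1/2}\|\to0.\tag{12}$$

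*Step 2.* Take
$$\psi=y^TAy-\operatorname{tr}AV,\qquad A=(K+\Lambda)^{-1}\Delta(K+\Lambda)^{-1},$$
and let $\beta^2=E\operatorname{tr}A\Delta=E\|\Delta\|_{K+\Lambda}^2$. Hölder's inequality and Borell's lemma, applied given $\tilde s$, yield
$$E[d_j(Ay)_j^2\mid\tilde s]\le C\Lambda_{jj}(AVA)_{jj}.$$
By (11),
$$\|\psi\|_2^2\le CE\operatorname{tr}\big((K+\Lambda)AVA\big)\le C\beta^2 .$$
The first term in (10) is $\beta^2$. The second is $2E\operatorname{tr}(M^{-1}\Delta AV)$. The two upper bounds on $V$ give
$$|\operatorname{tr}(M^{-1}\Delta AV)|\le\|V^{1/2}M^{-1}\Delta K^{-1/2}\|\,\|K^{1/2}AV^{1/2}\|\le\|M^{-1/2}\Delta K^{-1/2}\|\sqrt{\operatorname{tr}A\Delta}.$$
By (12), the second term is therefore $o(1)\beta$. Hence $\beta\le Ct^{1/4}+o(1)$.

The map $G\mapsto\|\Delta\|_G^2$ is convex on positive definite matrices, a known fact [15]. To check it, reduce to $G=I$ by congruence. The second-order coefficient along a symmetric $H$ is then $2\operatorname{tr}(H^2\Delta^2)+\operatorname{tr}(H\Delta H\Delta)\ge0$. By Jensen's inequality,
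$$\beta^2\ge\|\Delta\|^2_{K+E\Lambda}\ge c\|\Delta\|_K^2 .$$
Letting $t\downarrow0$ proves Proposition 2, and with it Theorem 1. ∎

## III. Counterexamples

### A. At and Above 0 dB

**Theorem 2.** *If $\lambda\le1/2$, then $\mathrm{eff}_p(\lambda)\to0$ as $p\to\infty$. If $\lambda<1/2$, then*
$$\mathrm{eff}_p(\lambda)\le p^{-2(1-2\lambda)+o(1)}.$$

*Proof.* Appending independent sensors shows that $\mathrm{eff}_p$ is nonincreasing in $p$. Put $\gamma=(1-\lambda)/\lambda\ge1$, and take $k$ groups of $m$ sensors, where $4\mid k$ and $p=km$. Sensor $j$ in group $c$ receives $\xi_c+Z_j$.

Under a reference law $\mathbb P$, let the $\xi_c$ be independent $\mathcal N(0,\gamma)$ variables, and put $\tau=\sum_c\xi_c$. The actual array has the law $\mathbb P_0$ obtained by conditioning on $\tau=0$. Its covariance satisfies $\Sigma\succeq I$ and $\Sigma_{jj}\le1/\lambda$, so $R\in\mathcal R_p(\lambda)$.

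The vector $u=p^{-1/2}(1,\dots,1)^T$ satisfies $\Sigma u=u$. Take $\Delta=uu^T$. Using a multiple of $B=uu^T-\Sigma^{-1}/p$ in (1) gives $[\Delta]_\Sigma^2\ge1-1/p$. It remains to bound $\iota$.

Conditioning on another value of $\tau$ shifts $X$ by $\tau\sqrt p\,u/k$. Let $q_s$ be the density of $\tau$ given $s$ under $\mathbb P$. Bayes' rule and the heat equation give
$$\ell=\frac k{2m}\Big(\frac{q_s''(0)}{q_s(0)}+\frac1{k\gamma}\Big).$$
Given $s$, the $\xi_c$ are independent under $\mathbb P$. Let $z_c$ be the logarithmic derivative of the conditional density of $\xi_c$, and put
$$I_c=\mathbb E[z_c^2\mid s]=\frac1\gamma+\mathbb E\Big[\sum_{j\in c}h(s_j\xi_c)\Bigm|s\Big]\le m+1 .$$
Let $z^{(1)}$ and $z^{(2)}$ be the averages of the $z_c$ over the first and second quarters of the groups, with weights proportional to $1/I_c$. Integration by parts gives
$$q_s'/q_s=\mathbb E[z^{(1)}\mid s,\tau],\qquad q_s''/q_s=\mathbb E[z^{(1)}z^{(2)}\mid s,\tau].$$
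Under $\mathbb P$, these two averages are independent, each with second moment $\mathbb E(\sum_{c\le k/4}1/I_c)^{-1}$. On the first half of the groups, $\mathbb P_0$ has density at most $\sqrt2$ with respect to $\mathbb P$. Consequently,
$$\iota\le\Theta+\frac1m,\qquad\Theta=\frac km\,\mathbb E\Big(\sum_{c\le k/4}1/I_c\Big)^{-1}.\tag{13}$$
In the same way, the Fisher information for a mean shift along $u$ is at most $\sqrt2\,\Theta$.

For fixed $m$ and $k\to\infty$, bounded convergence gives $\Theta\to4/\mathbb E[m/I_1]$. As $m\to\infty$, the law of large numbers and martingale convergence give $I_1/m\to i(\xi_1)$ in probability, where
$$i(x)=\frac{\varphi(x)^2}{\Phi(x)(1-\Phi(x))}\le C(1+|x|)\varphi(x).\tag{14}$$
Since $\gamma\ge1$, we have $\mathbb E[1/i(\xi_1)]=\infty$. Fatou's lemma proves the first assertion.

Now let $\gamma>1$. All signs of a group are positive with probability
$$\pi_m=\mathbb E\,\Phi(\xi_1)^m\ge c\,\mathbb P(\xi_1>\sqrt{2\log m})\ge m^{-1/\gamma-o(1)}.$$
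Given this event, $Y=m(1-\Phi(\xi_1))$ and $\xi_1^2$ have tails at most $e^{-y}/\pi_m$ and $2e^{-y/2\gamma}/\pi_m$, respectively. Both therefore have $L^2$ norm $O(\log m)$. By (2), $mh(\xi_1)\le C(1+\xi_1^2)Y$, so such a group has $I_c=O(\log^2m)$.

Take $k\sim m^{1/\gamma+\epsilon}$. By the Chernoff bound, at least $k\pi_m/8$ of the first $k/4$ groups are of this kind, except with probability $e^{-k\pi_m/32}$. Hence $\Theta\le m^{1/\gamma-1+o(1)}$, while $p\sim m^{1+1/\gamma+\epsilon}$. Since $(\gamma-1)/(\gamma+1)=1-2\lambda$ and $\epsilon$ is arbitrary, we may arrange that $\Theta+1/m\le p^{-(1-2\lambda)+o(1)}$. Now apply (13). ∎

### B. PCC at Any SNR

Fix any $\lambda<1$ and a small $a>0$. For even $p$, let
$$X_j=a_j\xi+\sqrt{1-a_j^2}\,Z_j,\qquad\xi\sim\mathcal N(0,1),$$
with $a_j=a$ for half of the sensors and $a_j=2a$ for the rest. Then $R\in\mathcal R_p(\lambda)$. Let $u$ be the unit vector proportional to $2$ on the first half and $-1$ on the second. It is orthogonal to $(a_j)$, so $u^TRu\le1$.

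Up to centering, the influence function of $u^T\hat R_{\rm PCC}u$ is
$$\frac\pi2\sum_{i\ne j}u_iu_j\sqrt{1-a_i^2a_j^2}\,s_is_j=O(p).$$
Its conditional mean given $\xi$ is
$$\frac{\pi p}{20}\Big[4\sqrt{1-a^4}\,\mu_1^2-4\sqrt{1-4a^4}\,\mu_1\mu_2+\sqrt{1-16a^4}\,\mu_2^2\Big]+O(1),$$
where $\mu_1(\xi),\mu_2(\xi)$ are the conditional mean signs in the two halves. The bracket vanishes at $\xi=0$ and tends to $1+O(a^4)$ as $\xi\to\infty$. So the asymptotic variance is of order $p^2$. For the sample correlation matrix it is $O(1)$, by (15) below. Thus **PCC has efficiency $O(p^{-2})$ here**. The same holds after any repair that leaves PSD estimates unchanged.

The second-order Taylor remainder of $u^T\hat R_{\rm PCC}u$ has expected absolute value $O(p/N)$. If $N\to\infty$ with $N=o(p^2)$, the central limit theorem therefore gives $P(u^T\hat R_{\rm PCC}u<0)\to1/2$.

## IV. Applications of the Results

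### A. A Valid Estimate in Every Dimension

Let $\hat R_{\rm ML}$ maximize the likelihood of the sign vectors over all PSD correlation matrices. It is valid by construction.

For $p\le3$, the coincidence counts determine the frequencies of all sign patterns up to a global flip. The PCC matrix is PSD by [2] and reproduces these frequencies, so it is the ML estimate. ML therefore extends PCC from the dimensions in which PCC is valid.

In any dimension, the model is multinomial, and the arcsine law gives a smooth left inverse of its parametrization. For $R\succ0$, ML is thus asymptotically normal with covariance $J^{-1}$ [16]. Below 0 dB, Theorem 1 shows that it estimates every smooth function of $R$ with asymptotic variance within one fixed factor of the unquantized optimum. The matrix inequality also restricts to any parametric submodel, such as direction finding with unknown gains.

### B. Whitening and Beamforming

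These applications need an error that is small relative to $R$ in all directions. Let $\mathcal E$ be the limit in law of $\sqrt N(\hat R-R)$, and put
$$\Omega=E\|R^{-1/2}\mathcal ER^{-1/2}\|_{\rm op}^2 .$$
For the sample correlation matrix,
$$\mathcal E=G-DR-RD,\qquad D=\tfrac12\operatorname{diag}G,\tag{15}$$
where $R^{-1/2}GR^{-1/2}$ is a Gaussian orthogonal ensemble matrix and $ED_{jj}^2=1/2$. Since $E\|R^{-1/2}DR^{1/2}\|^2\le p/(2\lambda)$, we obtain $\Omega=O(p)$. This is the linear scaling familiar from the Reed–Mallett–Brennan rule [17]. For polarities there are three conclusions.

1. For $\lambda>1/2$, ML has $\Omega=O(p)$ uniformly over $\mathcal R_p(\lambda)$. Indeed, by Theorem 1, a fixed multiple of (15) is distributed as the ML limit plus an independent centered Gaussian matrix. Jensen's inequality gives the bound.
2. For every $\lambda$, PCC has $\Omega\ge cp^2$ in the worst case, by Section III-B.
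3. For $\lambda<1/2$, every regular estimator has worst-case $\Omega\ge p^{2-2\lambda-o(1)}$. To see this, append $p$ independent unit-variance sensors to the array of Theorem 2. For each new sensor $i$, the score along $ue_i^T+e_iu^T$ is a product of two independent mean-shift scores. Its information is at most $\sqrt2\,\Theta$. The Cramér–Rao bound, summed over $i$, gives $\Omega\ge p/(\sqrt2\,\Theta)$.

### C. Complex Signals

A circular complex array with separate real and imaginary signs is a real array of dimension $2p$ with the same $\lambda$. For a perturbation that preserves circularity, average the minimizing $D$ in $[\Delta]_\Sigma$ with its image under multiplication by $\sqrt{-1}$. By convexity, the result is still a minimizer, and it gives equal gains to the two components of each sensor. Theorem 1 therefore holds for complex signals with the same constant.

Theorem 2 also holds, using independent copies of its example as real and imaginary parts. The threshold is again 0 dB.

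### D. Limits of the Results

The constant in Theorem 1 is not explicit. Its consequences for ML concern the limit $N\to\infty$ for each array. We do not bound the sample size at which this limit becomes accurate, or the cost of computing ML. We also do not know whether the exponent in Theorem 2 is sharp.

## Appendix: Two Scalar Estimates

### A. The Functions in (6) and (7)

Let $w\sim\mathcal N(0,\gamma-\tau)$ and $v\sim\mathcal N(0,\tau)$ be independent, where $\tau=Q_{jj}\in[0,\gamma]$. Write $E_v$ for integration over $v$. Put
$$\mu_\tau(w)=E_v\mu(w+v)=\mu(w/\sqrt{1+\tau}),$$
so that $\mu_\tau''/\mu_\tau'=-w/(1+\tau)$.

Let $\chi$ be a smooth, compactly supported cutoff equal to one on a long interval. Set $a=\chi/\mu_\tau'$ and $\nu=a(w)\mu'(w+v)$. The operator
$$\Pi\phi=\phi-E_v\phi-vE_v\partial_v\phi$$
is bounded on $L^{4q'}$ uniformly in $\tau$. This is because its last term equals $vE_v[v\phi]/\tau$, and vanishes almost surely if $\tau=0$. Direct calculation gives
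$$\nu=\chi\cdot\Big(1-\frac{wv}{1+\tau}\Big)+\Pi\nu .$$

Polynomials are dense in Gaussian $L^{4q'}$, so we can choose a polynomial $\nu_0(w,v)$ close to $\nu$. For fixed $\nu_0$, the approximation error is continuous in $\tau$. Finitely many polynomials therefore serve all $\tau\in[0,\gamma]$. Define $\omega$ by
$$\partial_v\omega=\Pi\nu_0-\frac{wv}{1+\tau},\qquad E_v\omega=0 .$$
Then (6) holds, the degree and coefficients are uniformly bounded, and
$$1-\nu+\partial_v\omega=(1-\chi)\Big(1-\frac{wv}{1+\tau}\Big)+\Pi(\nu_0-\nu).$$
Choosing first $\chi$ and then $\nu_0$ gives (7).

### B. The Bound on $\kappa_j$

By symmetry, take $s_j=1$ and $W_j=x$. Then $z=(1+t)W_j'=(1+t)x+tG/4$, with $G$ standard normal. Put $a=\Phi(x)$, $b=\Phi(z)$, $\epsilon=\sqrt t\le1/2$ and $r=\varphi/\Phi$. The conditional probability of $\tilde s_j=1$ is
$$\theta=\epsilon b+(1-\epsilon)\min(1,b/a).$$
It satisfies $\theta\ge b$ and $1-\theta\ge\epsilon(1-b)$. On $\{z<x\}$ it also satisfies $\theta\ge b/(2a)$. Differentiating in $x$ and using these bounds,
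$$\kappa_j=E_G\frac{\theta'^2}{\theta(1-\theta)}\le C\epsilon\,E_Gi(z)+\frac C\epsilon\,\Xi,$$
where
$$\Xi=E_G\Big[1_{\{z<x\}}\frac{(b/a)\big((1+t)r(z)-r(x)\big)^2}{1-b}\Big].$$

Since $(1+t)^2\ge1+t^2/16$, Gaussian integration of (14) gives
$$E_Gi(z)\le C(1+|x|)\varphi(x)\le Ch(x).$$
Since $r'=-h\in(-1,0)$, we also have $|(1+t)r(z)-r(x)|\le Ct(1+|x|+|G|)$.

If $x\ge0$, the event $z<x$ means $G<-4x$. On it, $1-b\ge1-a\ge ce^{-x^2}$. The Cauchy–Schwarz inequality gives
$$\Xi\le Ct^2(1+x^2)e^{-3x^2}\le Ct^2h(x).$$

If $x<0$, then on $\{z<x\}$ we have $1-b\ge1/2$. Log-concavity of $\Phi$ and $r(x)\ge|x|$ give $b/a\le e^{-|x|(x-z)}$. Moreover, $x-z\ge t|x|/2$ unless $G>2|x|$. Hence
$$\Xi\le Ct^2(1+x^2)\big(e^{-tx^2/2}+e^{-x^2}\big)\le Ct\,h(x).$$

In both cases, $\kappa_j\le C(\epsilon+t/\epsilon)h(x)\le C\sqrt t\,h(x)$.
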